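# Last-Iterate Convergence of the Relaxed ADMM over Unevenly Lossy Networks: the Worst-Case Exponent Is One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convergence rate of the relaxed ADMM (R-ADMM) for convex consensus problems that admit a primal–dual solution, when packet losses are i.i.d. in time. With reliable links, the squared optimality residual of the $K$-th iterate is known to be $O(1/K)$. We prove that with losses its expectation is $O(1/\sqrt K)$, and that for every relaxation $\alpha\in(0,1)$ and every penalty no larger exponent is valid on all networks. This remains true if the constant may depend on the network. More precisely, consider networks with independent lossy links whose delivery probabilities differ by a factor of at most $\Lambda$. As $\Lambda\to\infty$, the worst exponent among them is
$$\frac12+(1+o(1))\frac{\log(1/\alpha)}{2\log\Lambda}.$$
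The upper bounds on the residual hold for general convex costs. The matching examples are star networks with quadratic costs, where the costs and their dimension depend on $K$ but the network does not.

## I. Introduction

Many estimation, control and learning tasks require a network of agents to solve
$$\min_x\ \sum_{i=1}^N f_i(x),\tag{1}$$
where agent $i$ knows only $f_i$. The Alternating Direction Method of Multipliers (ADMM) [2] is a standard tool for this problem, since it needs neither smoothness nor strong convexity. With reliable communication, its squared residual at iteration $K$ is $O(1/K)$ [3], [4].

Bastianello, Todescato, Carli and Schenato [1] gave an implementation of the relaxed ADMM that tolerates packet losses. Using results on randomized coordinate updates [5], [6] (see also [7]), they proved almost sure convergence in the same parameter range as in the lossless case. Their simulations show that losses slow the method down. This raises the question of whether the slowdown is only a constant factor.

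Existing rates concern other settings. Local linear convergence in mean is proved in [8] for strongly convex, twice differentiable costs. The $O(1/K)$ rate of [9] is for averaged iterates, and the last-iterate rates of [10] are for a different algorithm. Closest to our question is the work of Tamizholi, Chandak and Singh [11] on fixed-point iterations with noise proportional to the residual. They show that such noise does not affect the rate when the step sizes decay polynomially. For constant steps, last-iterate bounds are known for stochastic gradient descent under interpolation [13], and the noiseless rate $O(1/K)$ is retained by the randomized Kaczmarz method [14].

In this paper we show that the R-ADMM with constant parameters behaves differently. The best exponent valid on all lossy networks is exactly $1/2$, for every $\alpha\in(0,1)$, including the classical ADMM. We also determine the leading-order approach to $1/2$ as the links become more unequal. These are worst-case statements, uniform in the dimension, about the expected squared residual at a prescribed iteration.

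Two ideas in the upper bounds have earlier sources: comparing sums over nested final time windows [12], and comparing the iterates with a restarted noiseless trajectory [11]. Slow rotations at several scales appear in the lower bounds of [11], where the noise can be designed freely. Our noise is dictated by the packet losses, so the required timing has to be built into the costs.

Section II recalls the algorithm. Section III states the results, Section IV describes the slow instances, and Section V concludes. The proofs are in the Appendices.

## II. Background on the Robust R-ADMM

### A. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with at least two nodes, neighbor sets $\mathcal N_i$ and degrees $d_i$. Each edge gives two directed *links*, $(i,j)$ and $(j,i)$. We fix $\alpha\in(0,1)$ and $\rho>0$ throughout.

**Assumption 1.** The costs $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are closed, proper and convex, and $0\in\sum_i\partial f_i(x^*)$ for some $x^*$. □

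### B. The Splitting Operator

Each link $(i,j)$ carries a variable $z_{ij}\in\mathbb R^n$, stored at node $j$. Given $z$, define
$$x_i=\arg\min_x\Big\{f_i(x)-\Big\langle\sum_{j\in\mathcal N_i}z_{ji},x\Big\rangle+\frac{\rho d_i}2\|x\|^2\Big\},\qquad (Tz)_{ij}=-z_{ji}+2\rho x_i,$$
and let $S=I-T$. The multipliers $\lambda_{ij}=z_{ji}-\rho x_i$ satisfy $\sum_j\lambda_{ij}\in\partial f_i(x_i)$. Hence
$$\|z-z'\|^2-\|Tz-Tz'\|^2=4\rho\sum_i\Big\langle\sum_j(\lambda_{ij}-\lambda'_{ij}),x_i-x_i'\Big\rangle\ge0,\tag{2}$$
so $T$ is nonexpansive. Moreover $(Sz)_{ij}=\lambda_{ij}+\lambda_{ji}+\rho(x_j-x_i)$, which gives
$$\|Sz\|^2=2\sum_{\{i,j\}\in\mathcal E}\big(\rho^2\|x_i-x_j\|^2+\|\lambda_{ij}+\lambda_{ji}\|^2\big).\tag{3}$$
Thus $\|Sz\|^2$ measures the violation of the optimality conditions of (1). Under Assumption 1, $T$ has a fixed point.

### C. The Lossy Iteration

In the algorithm of [1], node $i$ sends $(Tz)_{ij}$ to node $j$. If the packet arrives, $z_{ij}$ is replaced by $(1-\alpha)z_{ij}+\alpha(Tz)_{ij}$. Otherwise it is kept. In compact form,
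$$z(k+1)=z(k)-\alpha\,\Theta(k)Sz(k),\tag{4}$$
where $\Theta(k)$ is block diagonal and $\Theta_e(k)\in\{0,1\}$ indicates delivery on link $e$. The classical ADMM corresponds to $\alpha=1/2$.

**Assumption 2.** The matrices $\Theta(k)$ are i.i.d., and $q_e=\mathbb P[\Theta_e(k)=1]>0$ for every link $e$. □

We write $Q=\mathbb E\,\Theta(k)$ and
$$\|z\|_w^2=\sum_e\frac{\|z_e\|^2}{q_e},\qquad D=\min_{Tz^*=z^*}\|z(0)-z^*\|_w,$$
$$R_k=\mathbb E\|Sz(k)\|^2,\qquad \Lambda=\frac{\max_e q_e}{\min_e q_e}.$$

## III. Convergence Rate over Lossy Networks

### A. A Bound for All Networks

The first result allows the links to be dependent within an iteration, so it also covers random activation of the nodes. It is proved in Appendix A.

**Proposition 1.** Under Assumptions 1 and 2, for all $K\ge0$,
$$R_K\le\frac{3D^2}{\alpha(1-\alpha)^{3/2}\sqrt{K+1}}.$$
□

**Remark 1.** If the network may depend on $K\ge1$, this order is easily attained. Take scalar costs $f_i=0$ on a cycle with $K+3$ nodes, so that $(Tz)_{i,i+1}=z_{i-1,i}$. Let link $(0,1)$ deliver with probability $1/(K+1)$, and let all other links be reliable. Let $b_j$ be the $\mathrm{Bin}(K,\alpha)$ probabilities. Start from $z_{-1-j,-j}=b_j$, $0\le j\le K$, with all other entries zero.

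Then $D^2\le s:=\sum_jb_j^2$ and $z_{-1,0}(K)=s$. With probability at least $1/3$ we still have $z_{01}(K)=0$. Chebyshev's inequality gives $s\ge3/(16\sqrt K)$, so $R_K\ge s^2/3\ge D^2/(16\sqrt K)$. □

### B. The Exponent of a Fixed Network

In Remark 1 the bad link has hardly worked by time $K$. The more relevant question is what happens in the long run on a fixed network. We use the loss model of [1], with link-dependent probabilities.

**Assumption 3.** In addition to Assumption 2, the links are independent and $0<q_e<1$ for all $e$. □

**Definition 1.** For a network $(\mathcal G,Q)$, let $W_K$ be the supremum of $R_K/D^2$ over all dimensions $n$, all costs satisfying Assumption 1, and all initial conditions with $D>0$. The *exponent* of the network is
$$r(\mathcal G,Q)=\liminf_{K\to\infty}\frac{\log(1/W_K)}{\log K}.$$
We denote by $r_\alpha(\Lambda)$ the infimum of the exponents of the networks that satisfy Assumption 3 and have ratio at most $\Lambda$. □

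The next two Propositions are proved in Appendices B and C.

**Proposition 2.** Let Assumptions 1 and 3 hold. Let $L\ge2$ be an integer such that
$$\vartheta=\Big(\sqrt\alpha+\sqrt{\tfrac{\Lambda}{(1-\alpha)(L-1)}}\Big)^2<1,$$
and put $\gamma=\log(1/\vartheta)/\log L$. Then $R_K\le CD^2K^{-(1+\gamma)/2}$ for all $K\ge1$, where $C$ depends only on $\alpha$, $L$ and the network. □

We call a network *$\gamma$-slow* if there is $c_0>0$ with the following property. For every large $K$ there are a dimension $n$, positive definite quadratic costs, and an initial condition with $D\le1$ such that
$$\mathbb E\sum_{\{i,j\}\in\mathcal E}\|x_i(K)-x_j(K)\|^2\ \ge\ \frac{c_0}{K^{(1+\gamma)/2}\log^3K}.\tag{5}$$
By (3), such a network has exponent at most $(1+\gamma)/2$.

**Proposition 3.** Assume that the links are independent.

(i) Let $M\ge2$, and consider the star with $\lceil M/q^2\rceil$ leaves. Let $M$ of the leaf-to-center links deliver with probability $q$, and all other links with probability $1/2$. As $q\to0$, this network is $\gamma$-slow with
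$$\gamma=(1+o(1))\,\frac{\log\frac{M}{(M-1)\alpha}}{\log(1/q)},$$
where the $o(1)$ is uniform in $M$.

(ii) For every $q\in(0,1)$, the three-node path with $Q=qI$ is $\gamma$-slow for some $\gamma<1$. □

Together these give the main result.

**Theorem 1.** For every $\alpha\in(0,1)$, $\rho>0$ and $\Lambda\ge1$ we have $1/2<r_\alpha(\Lambda)<1$. Moreover,
$$r_\alpha(\Lambda)=\frac12+(1+o(1))\,\frac{\log(1/\alpha)}{2\log\Lambda}\qquad\text{as }\Lambda\to\infty.$$
In particular, $1/2$ is the largest exponent valid on all networks satisfying Assumption 3. □

*Proof.* The strict inequalities follow from Proposition 2 with $L$ large and from Proposition 3(ii). For the expansion, take $L=\lceil\Lambda\log\Lambda\rceil+1$ in Proposition 2, so that $\vartheta\to\alpha$. Then take $q=1/(2\Lambda)$ and $M=\lceil1/q\rceil$ in Proposition 3(i). ∎

**Remark 2.** The same expansion, with $\Lambda$ replaced by $1/(1-p)$, holds as $p\to1$ for the class of networks whose loss probabilities lie in $(0,p]$. The case $M=2$ shows that two bad links suffice to bring the exponent arbitrarily close to $1/2$. □

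**Remark 3.** Losing more packets can improve the worst-case exponent. On the stars of Proposition 3(i), let the good links discard packets at random until all links have delivery probability $q$. Then $\Lambda=1$, and by Proposition 2 the exponent exceeds $1/2$ by an amount that depends only on $\alpha$. For small $q$ this is strictly better than the exponent of the original network. □

**Remark 4.** The sequence $R_k$ is summable, by (10) below. An iterate chosen uniformly at random among the first $K$ therefore has expected squared residual $O(1/K)$. Without losses the residual is monotone, and this bound passes to the last iterate. Theorem 1 measures how badly that step fails with losses. □

## IV. Slow Instances on Star Networks

This Section describes informally the construction behind Proposition 3.

When the costs are indicators of nearly parallel subspaces, the error oscillates with a small frequency $\nu$. Its energy decays at a rate of order $\nu^2$ while the multipliers sit on a good link. The rate is of order $\nu^2/q$ while they sit on a bad link. We couple the two situations to form a delay line. With $u$ iterations left, the line stores the energy for almost all of them. It then releases the energy on the bad links, when roughly $qu$ iterations remain.

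The randomness of the deliveries turns a fraction close to $\alpha$ of the released energy into new error. A symmetry among the bad links lets us direct this error into fresh delay lines, each tuned to the time that is left. Every stage thus multiplies the energy by about $\alpha$ and the remaining time by about $q$.

The elapsed time is recorded by the position of a wave packet, with accuracy about $\sqrt K$. The cascade can therefore run for about $\log\sqrt K/\log(1/q)$ stages. It delivers energy $K^{-\gamma/2}$ within a window of length $\sqrt K$, where $\gamma\approx\log(1/\alpha)/\log(1/q)$. This is the order in (5).

## V. Conclusions and Future Directions

Packet losses preserve the convergence of the R-ADMM for all $\alpha\in(0,1)$ and $\rho>0$, but they do not preserve its last-iterate rate. Over all lossy networks, the worst-case exponent of the expected squared residual drops from $1$ to $1/2$. The approach to $1/2$ is governed by the ratio between the best and the worst delivery probability.

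We have not determined $r_\alpha(\Lambda)$ at a given finite $\Lambda$. Our examples also use costs whose dimension and conditioning depend on the horizon, so the rate in a fixed dimension is not settled here.

## Appendix A. Proof of Proposition 1

Let $\mathcal Fz=z-\alpha\Theta Sz$ be one random step, and let $Az=z-\alpha QSz$ be its mean. Put $\|g\|_*^2=\sum_e(1-\alpha q_e)\|g_e\|^2$, so that $(1-\alpha)\|g\|^2\le\|g\|_*^2\le\|g\|^2$.

The next Lemma also holds for decision variables in a Hilbert space. Its first inequality is the standard one behind [5]–[7].

**Lemma 1.** For all $z,y$, with $\Delta=Sz-Sy$, and every fixed point $z^*$,
$$\mathbb E\|\mathcal Fz-\mathcal Fy\|_w^2\le\|z-y\|_w^2-\alpha(1-\alpha)\|\Delta\|^2,\tag{6}$$
$$\|Az-Ay\|_w^2\le\|z-y\|_w^2-\alpha\|\Delta\|_*^2,\tag{7}$$
$$\mathbb E\|\mathcal Fz-Ay\|_w^2\le\|z-y\|_w^2-\alpha\|\Delta\|_*^2+\alpha^2\|Sz\|_*^2,\tag{8}$$
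$$\|SA^ty\|^2\le\Lambda\min\Big\{\|Sy\|^2,\ \frac{\|y-z^*\|_w^2}{\alpha(1-\alpha)(t+1)}\Big\}.\tag{9}$$
If $T$ is an isometry, (7) is an equality. □

*Proof.* Inequality (2) says that $2\langle\Delta,z-y\rangle\ge\|\Delta\|^2$. The left sides of (6) and (7) equal $\|z-y\|_w^2-2\alpha\langle\Delta,z-y\rangle$ plus, respectively, $\alpha^2\|\Delta\|^2$ and $\alpha^2\sum_eq_e\|\Delta_e\|^2$. This proves both. For (8), add to (7) the variance $\alpha^2\sum_e(1-q_e)\|(Sz)_e\|^2$, which is at most $\alpha^2\|Sz\|_*^2$.

By (7), the quantity $\|A^{j+1}y-A^jy\|_w^2=\alpha^2\sum_eq_e\|(SA^jy)_e\|^2$ is nonincreasing in $j$. Hence $\|SA^ty\|^2\le\Lambda\|SA^jy\|^2$ for $j\le t$. Also by (7), $\alpha(1-\alpha)\sum_j\|SA^jy\|^2\le\|y-z^*\|_w^2$. These two facts give (9). ∎

Applying (6) with $y=z^*$ and summing gives
$$\Sigma:=\sum_{k\ge0}R_k\le\frac{D^2}{\alpha(1-\alpha)}.\tag{10}$$
Choose $k\le K$ with $R_k\le\Sigma/(K+1)$. Start two copies of (4) from $z(k)$ and $z(k+1)$, and drive them with the same fresh loss sequence. After $j$ steps they have the laws of $z(k+j)$ and $z(k+j+1)$. Their initial mean squared $w$-distance is $\alpha^2R_k$. By (6) and the triangle inequality in $L^2$,
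$$\sum_{j\ge k}\big(\sqrt{R_{j+1}}-\sqrt{R_j}\big)^2\le\frac{\alpha}{1-\alpha}R_k.$$
We also have $\sum_j(\sqrt{R_{j+1}}+\sqrt{R_j})^2\le4\Sigma$. Telescoping $R_K-R_k$ and applying the Cauchy–Schwarz inequality yields
$$R_K\le R_k+2\sqrt{\frac{\alpha R_k\Sigma}{1-\alpha}}\le\frac{3\Sigma}{\sqrt{(1-\alpha)(K+1)}}.$$
The claim follows from (10). ∎

## Appendix B. Proof of Proposition 2

*1) Sums over windows.* This step uses only Assumptions 1 and 2. Fix $K$ and put
$$U(h)=\sum_{j=K-h+1}^{K}\mathbb E\|Sz(j)\|_*^2.$$
Suppose that $Lh\le K+1$. There is an index $k\in[K-Lh+1,K-h]$ with
$$\mathbb E\|Sz(k)\|_*^2\le\frac{U(Lh)}{(L-1)h}.$$
Let $y(j)=A^{j-k}z(k)$ for $j\ge k$. Summing (8) from $k$ to $K$ gives
$$\sum_{j=k}^K\mathbb E\|Sz(j)-Sy(j)\|_*^2\le\alpha\,U(Lh).$$
By (9),
$$\sum_{j=K-h+1}^K\mathbb E\|Sy(j)\|_*^2\le\frac{\Lambda\,U(Lh)}{(1-\alpha)(L-1)}.$$
The triangle inequality now gives $U(h)\le\vartheta\,U(Lh)$. Iterating this and using (10), we obtain for $1\le h\le K+1$
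$$\sum_{j=K-h+1}^KR_j\le\frac{D^2}{\vartheta\alpha(1-\alpha)^2}\Big(\frac h{K+1}\Big)^{\gamma}.\tag{11}$$

*2) From windows to a single iterate.* Under Assumption 3, all packets of an iteration are lost with probability $p_0=\prod_e(1-q_e)\in(0,1)$. Let $\hat z$ be the iteration driven by $\Theta$ conditioned on $\Theta\ne0$. Its delivery probabilities are $q_e/(1-p_0)$. It therefore has the same $\Lambda$ and a smaller $D$, so its residuals $\hat R_j$ satisfy (10) and (11). Moreover
$$R_K=\sum_jb_j\hat R_j,$$
where $b_j$ are the $\mathrm{Bin}(K,1-p_0)$ probabilities.

The indices $j<(1-p_0)K/2$ contribute at most $D^2$ times a quantity exponentially small in $K$. Split the remaining indices into consecutive intervals of length $h=\lceil\sqrt K\rceil$. By (11), the sum of $\hat R_j$ over each interval is $O(D^2K^{-\gamma/2})$.

The maximum of $b_j$ on an interval is at most its average plus its variation there. Since $b_j$ is unimodal, these maxima add up to at most $1/h+2\max_jb_j=O(K^{-1/2})$. Multiplying the two bounds proves the claim. ∎

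## Appendix C. Proof of Proposition 3

Consider a star with center $o$ and leaves $0,\dots,d-1$. The links $(j,o)$ with $j<M$ have delivery probability $q$, and all other links have probability $q_0$. Here $M\ge2$ and $q,q_0\in(0,1)$.

We first let the decision variables lie in a complex Hilbert space, viewed as a real one. Each $f_i$ is the indicator of a closed complex subspace $V_i$, with orthogonal projector $\Pi_i$. Then
$$(Tz)_{ij}=-z_{ji}+\frac2{d_i}\Pi_i\sum_{h\in\mathcal N_i}z_{hi}.\tag{12}$$
This map is a complex-linear isometry, and $z^*=0$ is a fixed point. We return to finite-dimensional quadratic costs at the end of the proof of Lemma 3.

### 1) An elementary instance

Fix a separable complex Hilbert space $F$, an orthogonal projector $P$ on $F$, and a bounded self-adjoint operator $H$ on $F$. Write $P^\perp=I-P$. We assume $d>M$. If $P=I$, leaf $M$ plays no special role and $d=M$ is also allowed. Put
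$$\mu_0=\sum_e\frac1{q_e},\qquad\mu_1=\frac1q+\frac1{q_0},\qquad\mu_2=\frac2{q_0}.$$
For $\beta\in\mathbb R$, let
$$\Phi=\beta I+\beta^2H,\qquad B=\frac{\sqrt{\mu_0}}{2\alpha}\big(\sqrt{\mu_1}P+\sqrt{\mu_2}P^\perp\big)\Phi.$$
The decision space is $F\oplus F$, and the subspaces are
$$V_o=\{(g,Bg):g\in F\},\qquad V_0=F\oplus P^\perp F,\qquad V_M=F\oplus PF.$$
The other leaves are unconstrained. We denote the resulting operators by $S(\beta)$ and $A(\beta)$.

For $g\in F$, define two states $Xg$ and $Yg$:

- In $Xg$, every link carries $(g,0)/\sqrt{\mu_0}$.
- In $Yg$, link $(o,0)$ carries $(0,Pg)/\sqrt{\mu_1}$ and link $(o,M)$ carries $(0,P^\perp g)/\sqrt{\mu_2}$. The two reverse links carry the opposite values, and all other links carry zero.

For the $w$-norm, $X$ and $Y$ are isometries with orthogonal ranges. Let $E_\pm=(X\mp\mathrm iY)/\sqrt2$, and let $E_\pm^\dagger$ be their $w$-adjoints.

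Finally, with $\zeta(s)=(1-\alpha s)/(\alpha s^2)$, put $\Gamma=\Gamma_1P+\Gamma_2P^\perp$, where
$$\Gamma_1=\frac{\sum_e\zeta(q_e)}{2\mu_0}+\frac{\zeta(q)+\zeta(q_0)}{2\mu_1},\qquad
\Gamma_2=\frac{\sum_e\zeta(q_e)}{2\mu_0}+\frac{\zeta(q_0)}{\mu_2}.\tag{13}$$

**Lemma 2.** As $\beta\downarrow0$,
$$S(\beta)A(\beta)^t=\frac\beta\alpha Q^{-1}\sum_\pm(\mp\mathrm i)\,\mathrm e^{\pm\mathrm i\beta t}E_\pm\exp\!\big(\beta^2t(\pm\mathrm iH-\Gamma/2)\big)E_\pm^\dagger+O(\beta^2)$$
in operator norm, uniformly for integers $t$ with $\beta^2t$ in a compact subset of $(0,\infty)$. □

*Proof.* At $\beta=0$ the two components decouple. By (12), a fixed point has the same first component on all links. Its second component takes opposite values on the two links of an edge, and vanishes in the directions where the leaf is unconstrained. Hence $\ker S(0)=\operatorname{ran}X\oplus\operatorname{ran}Y$.

On each of $PF$ and $P^\perp F$, the operator $A(0)$ acts as a finite matrix. By (7) it is a $w$-contraction that strictly shortens every vector outside $\ker S(0)$. Its eigenvalue $1$ is therefore semisimple, with $w$-orthogonal eigenprojector, and its other eigenvalues lie in the open unit disc.

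The projector $\Pi_o$ is analytic in $(B,B^*)$ near zero, with linear term $\left[\begin{smallmatrix}0&B^*\\B&0\end{smallmatrix}\right]$. Insert this term in (12), and use $\langle z',\alpha QTz\rangle_w=\alpha\langle z',Tz\rangle$. The corresponding term of $A(\beta)$, compressed to $\ker S(0)$, is
$$\begin{bmatrix}0&-\Phi\\\Phi&0\end{bmatrix}$$
in the coordinates $(X,Y)$. In the coordinates $(E_+,E_-)$ it is $\operatorname{diag}(\mathrm i\Phi,-\mathrm i\Phi)$.

Suppose first that $H=0$. On each of $PF$ and $P^\perp F$ we then have an analytic family of real matrices, whose double eigenvalue $1$ splits at first order. By the reduction process of [15, Ch. II], the two eigenvalues $\lambda_\pm(\beta)=1\pm\mathrm i\beta+O(\beta^2)$ and their eigenprojectors are analytic. The eigenvectors tend to $E_\pm$.

Changing the sign of the second component conjugates $A(\beta)$ to $A(-\beta)$. Hence $\overline{\lambda_+(\beta)}=\lambda_-(\beta)=\lambda_+(-\beta)$, so the $\beta^2$ coefficient of $\log\lambda_\pm$ is real. For an eigenvector $z$ with $\|z\|_w=1$ we have $(Sz)_e=(1-\lambda)z_e/(\alpha q_e)$. The equality case of (7) then gives
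$$1-|\lambda|^2=|1-\lambda|^2\sum_e\zeta(q_e)\|z_e\|^2.$$
As $\beta\to0$, the sum tends to $\Gamma_1$ on $PF$ and to $\Gamma_2$ on $P^\perp F$. Thus a similarity $I+O(\beta)$ splits $A(\beta)$ into three blocks. Two of them are
$$\mathrm e^{\pm\mathrm i\beta}\big(I-\beta^2\Gamma/2+O(\beta^3)\big),$$
and the third has norm bounded away from $1$.

Now let $H$ be arbitrary. Up to $O(\beta^3)$, it enters $A(\beta)$ only through the linear term of $\Pi_o$. After the same similarity, it adds $\pm\mathrm i\beta^2H+O(\beta^3)$ to the first two diagonal blocks and $O(\beta^2)$ elsewhere.

The coupling with the third block has size $O(\beta^2)$ across a spectral gap of order one. It is removed by a similarity $I+O(\beta^2)$, at a cost $O(\beta^4)$. In the remaining two blocks, subtract $I$ and divide by $\beta$. The result is $\operatorname{diag}(\mathrm iI,-\mathrm iI)+O(\beta)$. A similarity $I+O(\beta)$ makes this block diagonal and changes its diagonal blocks by $O(\beta^2)$. The first two blocks of $A(\beta)$ therefore become
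$$\mathrm e^{\pm\mathrm i\beta}\big(I+\beta^2(\pm\mathrm iH-\Gamma/2)+O(\beta^3)\big).$$
Raise the blocks to the power $t$ and use $S=Q^{-1}(I-A)/\alpha$. The third block contributes a term exponentially small in $t$, and the other two give the stated formula. ∎

### 2) The cascade

Fix $c>0$ and a unit vector $\varphi\in PF$. Define
$$\varphi_\pm(\tau)=\exp\!\big(c\tau(\pm\mathrm iH-\Gamma/2)\big)\varphi,$$
$$\kappa(\tau)=\Big(1-\frac1M\Big)\frac{c(1-q)}{4q^3\mu_1^2}\sum_\pm\|P\varphi_\pm(\tau)\|^2.\tag{14}$$

**Lemma 3.** Suppose that $\kappa(1)>0$ and that, for some $0<\tau_1<\tau_2<1$ and $\gamma\in(0,1)$,
$$\int_{\tau_1}^{\tau_2}\kappa(\tau)(1-\tau)^{-\gamma}\,d\tau>1.\tag{15}$$
Then the star is $\gamma$-slow. □

*Proof.* All the data above are fixed, and $K\to\infty$. Put
$$\ell=\sqrt K\log K,\qquad u_{\min}=\sqrt K\log^3K,\qquad \chi=(2\ell)^{-1/2}\mathbf 1_{[-\ell,\ell]},\qquad\omega=\mathrm e^{2\pi\mathrm i/M}.$$

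*Step 1: a tree of modes.* We build a rooted tree whose vertices are called *modes*. Each mode $a$ has a remaining time $u_a$, its own copy $\mathcal H_a$ of $L^2(\mathbb R;F)$, and an entry vector $\psi_a=\chi\varphi\in P\mathcal H_a$. The root has $u_a=K$. A mode is terminal if $u_a\le u_{\min}$.

Let $a$ be nonterminal. For each integer $n$ with $n\ell\in[\tau_1u_a-2\ell,\ \tau_2u_a+2\ell]$, define the cell
$$I_n=\{\sigma\in\mathbb R:\ n\ell\le|\sigma|<(n+1)\ell\},$$
and choose an orthonormal basis of $L^2(I_n;PF)\subset\mathcal H_a$. For each basis vector $b$ and each $s\in\{1,\dots,M-1\}$, create a child $(a,b,s)$ with remaining time $u_a-n\ell$.

For large $K$, all these basis vectors are orthogonal to $\psi_a$. The remaining time of a child lies between $(1-\tau_2)u_a/2$ and $(1-\tau_1/2)u_a$. Consequently the tree has depth $O(\log K)$, and $u_a\ge(1-\tau_2)u_{\min}/2$ for all modes.

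Let $\mathcal H=\bigoplus_a\mathcal H_a$. Define a unitary operator $J$ on $P\mathcal H$ by the mutually orthogonal cycles
$$b\mapsto\psi_{(a,b,1)}\mapsto\cdots\mapsto\psi_{(a,b,M-1)}\mapsto b,$$
and as the identity on their orthogonal complement. Since $J^M=I$, the space $P\mathcal H$ is the orthogonal sum of the spaces $\mathcal Y_h=\ker(J-\omega^hI)$, $0\le h<M$.

*Step 2: the costs.* The decision space is $\mathcal H\oplus\mathcal H$. Put $\nu_a=\sqrt{c/u_a}$. On mode $a$, the projector of the center is a Fourier multiplier. At frequency $\xi$, it is the projector $\Pi_o$ of the elementary instance with $\beta=\nu_a+\xi$. The leaves have
$$V_j=\mathcal H\oplus\mathcal Y_j^\perp\quad(j<M),\qquad V_M=\mathcal H\oplus P\mathcal H,$$
and the others are unconstrained.

We now change coordinates in the state space. For the part of the second component that lies in $\mathcal Y_h$, rename leaf $j<M$ as $j-h \pmod M$, on both of its links. This unitary change preserves $Q$. It also preserves the center's rule in (12), which is symmetric in the leaves.

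In the new coordinates, leaf $0$ constrains all of $P\mathcal H$, and leaves $1,\dots,M-1$ are unconstrained. Thus $S$ and $A$ preserve every mode, and act on mode $a$ as the multipliers $S(\nu_a+\xi)$ and $A(\nu_a+\xi)$. We use the new coordinates from now on.

*Step 3: expansion of the second moment.* Let $\mathcal P_j$ be the projector onto the *physical* link $(j,o)$, and put $G_s=\sum_{j<M}\omega^{sj}\mathcal P_j$. On the renamed link $(j,o)$, the operator $G_s$ acts as $\omega^{sj}J^s$ on the $P\mathcal H$ part of the second component. It acts as $\omega^{sj}$ on the other parts.

Put $\varsigma=\alpha^2q(1-q)/M$, and let $O$ be a bounded complex-linear operator. By independence of the links, $\mathbb E\|O\mathcal Fz\|^2$ equals $\|OAz\|^2$ plus one variance term for each link. We keep only the terms of the $M$ distinguished links. By Parseval's identity on $\mathbb Z_M$, dropping $s=0$,
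$$\mathbb E\|O\mathcal Fz\|^2\ge\|OAz\|^2+\varsigma\sum_{s=1}^{M-1}\|OG_sSz\|^2.$$
Induction on $K$ gives
$$\mathbb E\|Oz(K)\|^2\ge\sum_{m\ge0}\varsigma^m\sum_{\substack{t_0+\dots+t_m=K-m\\ s_1,\dots,s_m}}\big\|OA^{t_m}G_{s_m}SA^{t_{m-1}}\cdots G_{s_1}SA^{t_0}z(0)\big\|^2,\tag{16}$$
where $t_i\ge0$ and $1\le s_i<M$.

We take $Oz$ to be the second component of $(Sz)_{0o}-(Sz)_{o0}$. The sum $\sum_j\|(Sz)_{jo}-(Sz)_{oj}\|^2$ is unchanged by the renaming, so
$$\|Oz\|^2\le4\rho^2\sum_j\|x_j-x_o\|^2.\tag{17}$$

For $v=(v_0,v_\perp)\in\mathbb C\times\mathbb C^{M-1}$, let $\iota_a(v)$ be the state with value $(0,v_j\psi_a)$ on link $(j,o)$ for $j<M$, and zero elsewhere. We start from $z(0)=\iota_{\rm root}(1,0)$.

Each $G_s$ increases the depth by at most one. After $m$ such operators, a mode of depth $m$ can therefore be reached only along its path from the root, with the labels $s_i$ of that path. Right after $G_{s_m}$, the component in that mode has exactly the form $\iota_a(v)$. The vector attached to a child $(a,b,s)$ after a further waiting time $t$ is
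$$v'_j=\omega^{sj}\langle b,y_j\rangle,\tag{18}$$
where $y_j$ is the second component of $SA^t\iota_a(v)$ on link $(j,o)$. Inner products are linear in the second argument.

A *history* is a mode $a$ of depth $m$, together with waiting times $t_0,\dots,t_{m-1}$. It determines $v$. Since the modes are orthogonal, each history with $t_m=K-m-\sum_{i<m}t_i\ge0$ contributes its own nonnegative term
$$\varsigma^m\|OA^{t_m}\iota_a(v)\|^2$$
to (16). We may discard any of these terms.

*Step 4: the response of one mode.* Write $u=u_a$ and $\nu=\nu_a$. Uniformly over all modes and all integers $t\in[\tau_1u,2u]$,
$$SA^t\iota_a(v)=\frac{\nu v_0}{\alpha q\sqrt{2\mu_1}}\sum_\pm\varepsilon_\pm\,\chi(\cdot\pm t)\,Q^{-1}E_\pm\varphi_\pm(t/u)+o(\nu)\|v\|,\tag{19}$$
where $\varepsilon_\pm$ are scalars of modulus one.

To prove this, note that $\ell\nu\ge\sqrt c\log K$. The Fourier transform of $\chi$ therefore has norm $o(1)$ outside the band $|\xi|\le\nu/\sqrt{\log K}$. By (9), $\|S(\beta)A(\beta)^t\|=O(\nu)$ for all real $\beta$, so the frequencies outside the band contribute $o(\nu)\|v\|$.

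Inside the band, apply Lemma 2 with $\beta=\nu+\xi=\nu(1+o(1))$. Then $\beta^2t=ct/u+o(1)$, and the factors $\mathrm e^{\pm\mathrm i\xi t}$ are translations. Finally, $E_\pm^\dagger$ sends the state with values $(0,v_j\varphi)$ on the links $(j,o)$ to $v_0\varphi/(q\sqrt{2\mu_1})$, up to a phase. This proves (19).

The two translates in (19) have disjoint supports. These are contained in the union $\Omega_t$ of the cells $I_n$ with $|n\ell-t|\le2\ell$. The second component of $E_\pm$ vanishes on the links $(j,o)$ with $0<j<M$. If $\|v_\perp\|\le|v_0|$, then (14) and (19) give
$$(M-1)\varsigma\,\|\mathbf 1_{\Omega_t}Py_0\|^2=\frac{\kappa(t/u)+o(1)}u|v_0|^2,\qquad\sum_{0<j<M}\|y_j\|^2=\frac{o(1)}u|v_0|^2.\tag{20}$$

*Step 5: summing over histories.* Call a history *good* if each of its steps satisfies
$$t\in[\tau_1u,\tau_2u],\qquad|n\ell-t|\le2\ell,\qquad\|v'_\perp\|\le|v_0'|.$$
Here $u$ belongs to the parent mode, and $n$ is the cell of the child. The empty history at the root is good. Give each history the weight $\varsigma^m|v_0|^2u_a^{-\gamma}$.

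Fix a good history ending in a nonterminal mode, and an integer $t\in[\tau_1u,\tau_2u]$. By (18), (20) and Parseval's identity, the extensions with this $t$ and with $|n\ell-t|\le2\ell$ satisfy
$$\varsigma\sum|v_0'|^2=\frac{\kappa(t/u)+o(1)}u|v_0|^2,\qquad\sum\|v'_\perp\|^2=\frac{o(1)}u|v_0|^2.$$
The second estimate shows that the first one still holds after removing the extensions with $\|v_\perp'\|>|v_0'|$. All these children have remaining time $u(1-t/u+o(1))$.

Summing over $t$ gives a Riemann sum for (15). Hence, for large $K$, the good extensions together weigh at least as much as the history they extend. The tree has finite depth and the root has weight $K^{-\gamma}$, so
$$\sum_{\text{good terminal histories}}\varsigma^m|v_0|^2u_a^{-\gamma}\ge K^{-\gamma}.\tag{21}$$

For a good terminal history, $|t_m-u_a|\le m(2\ell+1)=O(\sqrt K\log^2K)$. Thus $t_m/u_a\to1$ uniformly. The second components of $E_\pm$ on the links $(0,o)$ and $(o,0)$ have opposite signs, so they do not cancel in $O$. Since $\kappa(1)>0$, (19) gives
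$$\|OA^{t_m}\iota_a(v)\|^2\ge c_1|v_0|^2/u_a,$$
with $c_1>0$ independent of $K$ and of the history. By (16), (21) and $u_a\le u_{\min}$,
$$\mathbb E\|Oz(K)\|^2\ge c_1K^{-\gamma}u_{\min}^{\gamma-1}\ge\frac{c_1}{K^{(1+\gamma)/2}\log^3K}.$$
We have $\|z(0)\|_w^2=1/q$. Rescaling $z(0)$ and using (17) gives (5) for the subspace instance.

*Step 6: finite-dimensional quadratic costs.* There are finitely many loss patterns up to time $K$. Let $V_i'\subset V_i$ be the real span of all the points $x_i(k)$, $k\le K$, that they produce. Replacing $V_i$ by $V_i'$ changes none of these trajectories. The trajectories lie in the finite-dimensional real space spanned by the $V_i'$ and the blocks of $z(0)$.

On that space take
$$f_i(x)=\epsilon^{-1}\operatorname{dist}(x,V_i')^2+\epsilon\|x\|^2.$$
These costs are positive definite quadratics, and $z^*=0$ is still a fixed point. As $\epsilon\to0$, the finitely many trajectories converge to those of the subspace instance. For small $\epsilon$ the bound persists with half the constant. ∎

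### 3) Choice of the delay line

*Part (i).* Let $q_0=1/2$, $d=\lceil M/q^2\rceil$ and $q\to0$. Then $\mu_0\ge4d$ and $\sum_e\zeta(q_e)\le9d/\alpha$. By (13), uniformly in $M$,
$$\Gamma_1=\frac{1+O(q)}{2\alpha q},\qquad\Gamma_2\le\frac3\alpha.$$
Set
$$c=\frac1{\log(1/q)},\qquad\delta=q\log^2(1/q),\qquad\eta=q^2,\qquad[\tau_1,\tau_2]=[1-3\delta,\,1-\delta].$$
Take $F=L^2(\mathbb R)$, and let $P$ be multiplication by the indicator of
$$\{|y|\le\eta\}\cup\{|y|\ge1-2\delta\}.$$
Let $\varphi$ be a unit vector supported in $[-\eta,\eta]$.

For the moment, let $H$ be the unbounded self-adjoint operator for which $\mathrm e^{\mathrm ic\tau H}$ is translation by $\tau$. Then $\varphi_\pm$ travel at unit speed. Their squared modulus decays at rate $c\Gamma_1$ inside the set above, and at rate $c\Gamma_2$ outside it.

Each point spends time at most $2\eta$ in the inner interval. It enters the outer region between the times $\tau_1$ and $\tau_2-\delta/2$. Therefore
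$$\int_{\tau_1}^{\tau_2}\|P\varphi_\pm(\tau)\|^2d\tau\ge \mathrm e^{-2\eta c\Gamma_1-c\Gamma_2}\,\frac{1-\mathrm e^{-c\Gamma_1\delta/2}}{c\Gamma_1}=\frac{1-o(1)}{c\Gamma_1}.$$
Since $q^3\mu_1^2=q(1+2q)^2$, definition (14) gives
$$\int_{\tau_1}^{\tau_2}\kappa(\tau)(1-\tau)^{-\gamma}d\tau\ge(1-o(1))\Big(1-\frac1M\Big)\alpha\,(3\delta)^{-\gamma}.$$
The right side exceeds $1$ for a value of $\gamma$ of the form stated in Proposition 3(i). Also $\kappa(1)>0$, because $\varphi_\pm(1)$ are nonzero and supported in the outer region.

It remains to make $H$ bounded. Replace it by its spectral truncations to growing intervals. The unitary groups converge strongly. Since $\Gamma$ is bounded, the Dyson series shows that $\varphi_\pm(\tau)$, and hence $\kappa(\tau)$, converge pointwise and boundedly. Both strict inequalities required by Lemma 3 thus hold for some bounded $H$, which proves part (i).

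*Part (ii).* Take $d=M=2$, $q_0=q$, $F=\mathbb C$, $P=I$, $H=0$ and $c=1$. Then $\kappa(\tau)$ is a positive multiple of $\mathrm e^{-\Gamma_1\tau}$, so
$$\int_{1/2}^1\frac{\kappa(\tau)}{1-\tau}\,d\tau=\infty.$$
Condition (15) therefore holds with $\tau_1=1/2$, for $\tau_2$ and $\gamma$ close enough to $1$. Lemma 3 completes the proof. ∎
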